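# Tangent Estimation from Sparse Samples of Convex Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal M$ be the boundary of a convex body in $\mathbb R^d$, with reach at least 1 and diameter bounded by a constant. Suppose that $n$ points are drawn independently from $\mathcal M$ with a density within a constant factor of uniform, where $d\le n\le e^{\sqrt d}$. Such a sample can be so sparse that no two of its points are within the reach of each other. We show that the tangent spaces at the sample points can nevertheless be estimated with root mean square angular error $O(\sqrt{\log d/\log n})$, and that this bound is optimal for large $d$. If the principal curvatures are also bounded below by a positive constant, linear least squares attains this error in $O(n^{3/2}+dn)$ time. For these hypersurfaces, any fixed accuracy therefore costs time polynomial in the manifold dimension. The proofs rest on two dimension-free results: a polynomial approximation theorem for strongly log-concave measures, and a Gaussian parametrization of every log-concave measure with energy at most twice its total variance.

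## 1 Introduction

Manifold learning seeks the structure of an unknown $m$-dimensional manifold in $\mathbb R^d$ from sample points. Tangent estimation is one of its basic tasks. For example, the reconstruction algorithms in [6, 9] need an approximate tangent space at each sample point.

The standard approach is to fit a flat or a polynomial patch to the sample points near a given one [1, 8, 17, 21]. Cheng and Chiu [8] fit quadratic implicit functions and obtain angular error $O(\varepsilon^2)$, where $\varepsilon$ is the neighborhood radius divided by the local feature size. They emphasize that their method needs only polynomially many neighbors in $m$.

Those neighbors must still be close. On the unit sphere, a neighborhood of radius $\varepsilon<1$ holds at most an $\varepsilon^m$ fraction of the area, so the total sample size remains exponential in $m$. With a subexponential sample, all pairwise distances on the sphere are close to $\sqrt2$ with high probability, and the local guarantees do not apply.

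We ask whether the total sample size and the running time can both be polynomial in $m$. We show that they can for convex hypersurfaces whose curvatures lie between two positive constants. The method fits the gradient of one implicit function to the whole sample and never searches for neighbors. We also determine the optimal error up to a constant factor. The same error is attainable without the lower bound on curvature, although our estimator for that case is not efficient.

### 1.1 Notation

Matrices are written in sans-serif font. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\mathsf Y^\dagger$ for the pseudoinverse of $\mathsf Y$. The closed ball with center $c$ and radius $r$ is $B(c,r)$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$.

For $\alpha\ge0$, a probability measure is *$\alpha$-log-concave* if it has a density $e^{-V}$ such that $V(x)-\alpha\|x\|^2/2$ is convex. We allow $V$ to take the value $+\infty$.

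Fix a constant $R\ge2$. Let $K\subset\mathbb R^d$ be a convex body and let $\mathcal M=\partial K$, so $m=d-1$.

* $K$ is *$R$-smooth* if its diameter is at most $2R$ and every point of $\mathcal M$ lies in a unit ball contained in $K$. The second condition says that the reach of $\mathcal M$, its minimum local feature size, is at least 1. Every $x\in\mathcal M$ then has a unique outer unit normal $N(x)$.
* $K$ is *$R$-pinched* if, in addition, $K\subseteq B(x-RN(x),R)$ for every $x\in\mathcal M$. For a $C^2$ boundary, being $R$-pinched means that all principal curvatures lie in $[1/R,1]$.

The sample points $a_1,\dots,a_n$ are independent and identically distributed on $\mathcal M$. Their density with respect to normalized surface area is unknown and lies between $1/R$ and $R$. It need not be continuous. The *angular error* $\theta_p$ is the angle between the estimated and true tangent spaces at $a_p$, which equals the angle between their normal lines.

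Hidden constants depend only on $R$, and never on $d$ or $n$. A real arithmetic operation, a square root, and a draw of a Gaussian number each take unit time.

### 1.2 Main results and comparison with previous work

**Theorem 1.1** *Suppose that $K$ is $R$-pinched and $d\le n\le e^{\sqrt d}$. A randomized algorithm computes, in $O(n^{3/2}+dn)$ time, tangent spaces at the sample points such that*
$$\mathrm E\Big[\frac1n\sum_{p=1}^n\theta_p^2\Big]=O\Big(\frac{\log d}{\log n}\Big).\tag{1.1}$$

**Theorem 1.2** *Suppose that $d\le n\le e^{\sqrt d}$. There is an estimator, depending on $R$, that satisfies (1.1) for every $R$-smooth body.*

**Theorem 1.3** *There are absolute constants $c,d_0>0$ with the following property. Suppose that $d\ge d_0$ and $d\le n\le e^{\sqrt d}$. For every estimator there is a 2-pinched body such that, under uniform sampling and with probability at least $1/2$, we have $\theta_p\ge c\sqrt{\log d/\log n}$ for at least half of the sample points.*

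Thus, for a small fixed $\theta$ and large $d$, root mean square error $\theta$ takes $d^{\Theta(1/\theta^2)}$ sample points in both classes. If $K$ lies in an unknown $(m+1)$-flat of a larger space, the sample spans that flat almost surely, and the error bounds hold with $m+1$ in place of $d$.

Theorem 1.2 does not require concentration of measure. It covers, for example, the Minkowski sum of a unit ball and a segment of length 2, on which the axial coordinate keeps a constant variance as $d$ grows.

We prove two further results that may be useful elsewhere.

**Theorem 1.4** *Let $\nu$ be $\alpha$-log-concave on $\mathbb R^d$ with $\alpha>0$. For every Lipschitz function $g$ and integer $k\ge0$, there is a polynomial $Q$ of degree at most $k$ such that*
$$\int(g-Q)^2\,d\nu\le\frac{4}{\alpha(k+3)}\int\|\nabla g\|^2\,d\nu .$$

**Theorem 1.5** *Let $\nu$ be 0-log-concave on $\mathbb R^d$. There is a map $T:\mathbb R^d\to\mathbb R^d$ in the Sobolev space $H^1(\gamma)$ that carries $\gamma$ to $\nu$ and satisfies $\int\|\mathrm DT\|_F^2\,d\gamma\le2\operatorname{tr}\operatorname{Cov}(\nu)$.*

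For fixed $m$, Aamari and Levrard [1] obtain angular error $O((\log n/n)^{(j-1)/m})$ on $C^j$ manifolds, with a lower bound that matches up to the logarithm. Their results and those of [8] allow any codimension and need no convexity. However, their constants depend on $m$, and $(\log n/n)^{1/m}$ tends to 1 throughout our range of $n$. The sample bounds for manifold fitting in [11] are also exponential in $m$. Even among convex bodies, learning the body up to a small symmetric difference can take $2^{\Omega(\sqrt d)}$ points [12].

Low-degree regression is a familiar way to learn from labeled points under the Gaussian measure [16]. The closest work of this kind is by Bizeul and Klartag [4]. They obtain squared error $\log d/\log n$ for Lipschitz regression under a log-concave measure, assuming that the measure admits polynomial approximation at the Gaussian rate. They verify that assumption for the Gaussian measure and the cube. Theorem 1.4 supplies the Gaussian rate for every strongly log-concave measure. Our input has no labels, so we create them by adding noise, as in denoising score matching [24]. Derivatives of a smoothed density are used to find normal spaces in [7, 20].

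We are not aware of earlier statements of Theorems 1.4 and 1.5, but both proofs build on known ideas. With better constants, the case $k=0$ of Theorem 1.4 is the Poincaré inequality, and the case $k=1$ follows from [10]. Our proof uses the monotone Rayleigh quotient of Klartag and Putterman [15], a relative of the parabolic frequency [19]. The additional step is to bound this quotient at infinite time from vanishing moments. The map in Theorem 1.5 comes from the heat flow construction of Kim and Milman [13]. Related derivative estimates for stochastic flows appear in [14, 18].

## 2 Problem formulation, algorithm and overview

### 2.1 Modeling

We first find an origin well inside $K$.

**Lemma 2.1** *Let $K$ be $R$-smooth, and let $\bar a$ be the mean of $n'$ sample points. With probability $1-O(1/n')$, we have $B(\bar a,1/(2R))\subseteq K$.*

*Proof.* Let $\bar N$ be the mean of the corresponding normals. Each ball $B(a_p-N(a_p),1)$ lies in $K$, so $B(\bar a-\bar N,1)\subseteq K$ by convexity. The normal integrates to zero against surface area, and the sampling density is at least $1/R$. Hence $\|\mathrm E\bar N\|\le1-1/R$. By Chebyshev's inequality, $\|\bar N\|\le1-1/(2R)$ with probability $1-O(1/n')$. □

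Call an $R$-smooth body *centered* if it contains $B(0,1/(2R))$. For such a body, define
$$\phi(y)=\min\{t\ge0:y\in tK\},\qquad F=\tfrac12\phi^2,\qquad d\nu_F\propto e^{-d\cdot F(y)}\,dy .$$
The function $F$ is convex and $\mathcal M=\{F=1/2\}$. For $x\in\mathcal M$ and $t\ge0$,
$$\nabla F(tx)=\frac{tN(x)}{x\cdot N(x)},\qquad \frac1{2R}\le x\cdot N(x)\le\|x\|\le2R.\tag{2.1}$$
So it suffices to estimate $\nabla F$.

**Lemma 2.2** *Let $K$ be $R$-smooth and centered.*

(i) *$\nabla F$ is $O(1)$-Lipschitz.*

(ii) *If $K$ is $R$-pinched, then $\nu_F$ is $d/(8R^2)$-log-concave.*

(iii) *Let $a$ be a sample point, and let $t=\|z\|/\sqrt d$ for an independent $z\sim\gamma$. The density $\rho$ of $ta$ with respect to $\nu_F$ lies between two positive constants.*

*Proof.* Consider (i). Let $x,x'\in\mathcal M$ have normals $N,N'$. Since $x'-N'+N\in K$, we have $N\cdot(x'-N'+N-x)\le0$. Adding the symmetric inequality gives $\|N-N'\|^2\le(N-N')\cdot(x-x')$. Thus the normal is 1-Lipschitz, and by (2.1), $\nabla F$ is bounded and $O(1)$-Lipschitz on $\mathcal M$. For $y=tx$ and $y'=t'x'$, we have $|t-t'|\le2R\|y-y'\|$ and $t'(x-x')=y-y'-(t-t')x$. Homogeneity now gives (i).

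Consider (ii). Let $x,x'\in\mathcal M$ and $y=tx'$ with $t\ge0$. Pinching gives $N(x)\cdot(x-x')\ge\|x-x'\|^2/(2R)$. Therefore,
$$\begin{aligned}F(y)-F(x)-\nabla F(x)\cdot(y-x)&=\tfrac12(t-1)^2+t\,\nabla F(x)\cdot(x-x')\\&\ge\tfrac12(t-1)^2+\frac{t\|x-x'\|^2}{4R^2}.\end{aligned}$$
Since $\|y-x\|\le2R|t-1|+\min(t,1)\|x-x'\|$, the last expression is at least $\|y-x\|^2/(16R^2)$. By homogeneity and continuity, this lower bound holds at every base point $x\in\mathbb R^d$, which proves (ii).

Consider (iii). In the coordinates $y=tx$, Lebesgue measure is $t^{d-1}(x\cdot N(x))\,dt\,dA(x)$. Under $\nu_F$, the variables $t$ and $x$ are therefore independent, $t$ has the stated law, and $x$ has area density proportional to $x\cdot N(x)$. Apply (2.1). □

### 2.2 Algorithm and overview

Define
$$k=\Big\lfloor\frac{\log n}{4\log(d+1)}\Big\rfloor,\qquad k_0=\binom{d+k}{k}\le n^{1/4}.$$

TANGENTS$(a_1,\dots,a_n)$

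1. Split the sample into two halves. Perform steps 2–4 on each half, using the mean of the other half as the origin.
2. For each point $a_p$, draw independent $z_p,z_p'\sim\gamma$. Set
$$t_p=\|z'_p\|/\sqrt d,\qquad y_p=t_pa_p+d^{-3/4}z_p,\qquad b_p=d^{-1/4}z_p .$$
3. Let the $p$th row of $\mathsf Y$ list the $k_0$ monomials of degree at most $k$ at $y_p$. Let the $p$th row of $\mathsf B$ be $b_p^t$. Compute $\widehat{\mathsf G}=\mathsf Y\mathsf Y^\dagger\mathsf B$.
4. Return the $p$th row of $\widehat{\mathsf G}$ as a normal vector of the estimated tangent space at $a_p$. If that row is zero, return any unit vector.

Step 3 can be done by orthogonalizing the columns of $\mathsf Y$. The total time is $O(nk_0^2+nk_0d)$. This is $O(n^{3/2}+dn)$, because $d\le k_0$ when $k\ge1$.

The dilation in step 2 turns the sample into one from a nearly log-concave density. Section 3 shows that the conditional mean of $b_p$ given $y_p$ is then close to $\nabla F(y_p)$. Section 4 proves Theorem 1.4, which gives a polynomial approximation of $\nabla F$ with squared error $O(1/k)$ for pinched bodies. Section 5 proves Theorem 1.5, which gives a finite list of candidates for $\nabla F$ without pinching. Section 6 combines these results, and Section 7 proves the lower bound.

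## 3 Transformation to a regression problem

### 3.1 Preliminaries

If $\nu$ is $\alpha$-log-concave with $\alpha>0$, $X\sim\nu$, and $u$ is a unit vector, then [3]
$$\operatorname{Var}_\nu g\le\frac1\alpha\int\|\nabla g\|^2d\nu,\qquad \Pr\big(|u\cdot(X-\mathrm EX)|\ge r\big)\le2e^{-\alpha r^2/2}.\tag{3.1}$$

Now allow $\alpha\ge0$. For $s>0$, let $Y_s=X+\sqrt sZ$, where $Z\sim\gamma$ is independent of $X$. Denote its law by $\nu_s$ and its density by $e^{-V_s}$. For a function $h$ of polynomial growth, define
$$h_s(y)=\mathrm E[h(X)\mid Y_s=y],\qquad \mathsf C_s(y)=\frac1s\operatorname{Cov}(X\mid Y_s=y).$$
Differentiating the Gaussian kernel gives
$$\nabla h_s(y)=\frac1s\operatorname{Cov}(h(X),X\mid Y_s=y),\qquad\nabla^2V_s=\frac{\mathsf I-\mathsf C_s}{s}.\tag{3.2}$$
The conditional law of $X$ is $(\alpha+1/s)$-log-concave. By (3.1) and the Cauchy–Schwarz inequality,
$$\frac{\alpha}{1+\alpha s}\mathsf I\preceq\nabla^2V_s\preceq\frac1s\mathsf I,\qquad\|\nabla h_s(y)\|^2\le\frac{\operatorname{Var}(h(X)\mid Y_s=y)}{s(1+\alpha s)}.\tag{3.3}$$

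The next identities are from [15]. We include the computation. Let $L_s=\Delta-\nabla V_s\cdot\nabla$.

**Lemma 3.1** *For functions $g,h$ of polynomial growth and $s>0$,*

(i) $\displaystyle\frac d{ds}\int g_sh_s\,d\nu_s=-\int\nabla g_s\cdot\nabla h_s\,d\nu_s$,

(ii) $\displaystyle\frac d{ds}\int\|\nabla h_s\|^2d\nu_s=-\int(L_sh_s)^2d\nu_s-\int\nabla h_s^t\,\nabla^2V_s\,\nabla h_s\,d\nu_s$.

*Proof.* The conditional mean of $X$ is 1-Lipschitz in $y$, and the conditional fluctuations obey (3.1). The spatial derivatives of $h_s$ are conditional cumulants divided by powers of $s$. Thus $h_s$, $\nabla V_s$ and their derivatives have polynomial growth, locally uniformly in $s$. Since $\nu_s$ has exponential tails, the differentiations and integrations by parts below are valid.

Put $\Box=\frac12\Delta-\nabla V_s\cdot\nabla$. Both $e^{-V_s}$ and $h_se^{-V_s}$ solve the heat equation $\partial_su=\frac12\Delta u$. Hence $\partial_sh_s=\Box h_s$, and for a smooth family $\psi_s$ of polynomial growth,
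$$\frac d{ds}\int\psi_s\,d\nu_s=\int(\partial_s-\Box)\psi_s\,d\nu_s .$$
The product rule gives $(\partial_s-\Box)(g_sh_s)=-\nabla g_s\cdot\nabla h_s$, which proves (i). It also gives
$$(\partial_s-\Box)\|\nabla h_s\|^2=-\|\nabla^2h_s\|_F^2-2\nabla h_s^t\,\nabla^2V_s\,\nabla h_s .$$
Statement (ii) follows from the integrated Bochner formula
$$\int(L_sh_s)^2d\nu_s=\int\big(\|\nabla^2h_s\|_F^2+\nabla h_s^t\,\nabla^2V_s\,\nabla h_s\big)d\nu_s .\qquad\square$$

### 3.2 The regression function

**Lemma 3.2** *Let $K$ be $R$-smooth and centered. Form $(y,b)$ from a sample point $a$ as in step 2, and let $G(y)=\mathrm E[b\mid y]$. Then*
$$\mathrm E\|G(y)-\nabla F(y)\|^2=O(d^{-1/2}),\qquad\mathrm E\|G(y)-\nabla F(a)\|^2=O(d^{-1/2}).$$

*Proof.* Take $\nu=\nu_F$ and $s=d^{-3/2}$. By Lemma 2.2(iii), $y$ has density $\rho_se^{-V_s}$, and $\rho_s$ lies between two positive constants. Differentiating this density gives $\mathrm E[z\mid y]=-\sqrt s\,\nabla\log(\rho_se^{-V_s})$. Since $b=z/(d\sqrt s)$,
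$$G=\frac{\nabla V_s}{d}-\frac{\nabla\rho_s}{d\,\rho_s}.$$
By (3.3), the second term has squared norm $O(1/(sd^2))=O(d^{-1/2})$.

Differentiation commutes with convolution, so $\nabla V_s(y)/d=\mathrm E[\nabla F(X)\mid Y_s=y]$. By Jensen's inequality and Lemma 2.2(i),
$$\int\Big\|\frac{\nabla V_s}d-\nabla F\Big\|^2d\nu_s\le\mathrm E\|\nabla F(X)-\nabla F(Y_s)\|^2=O(sd)=O(d^{-1/2}).$$
This proves the first bound. The second follows because $\mathrm E\|y-a\|^2=O(1/d+sd)$. □

## 4 Polynomial approximation

By scaling, it suffices to prove Theorem 1.4 for $\alpha=1$, which we assume in this section. Let $h$ be a nonzero element of $L^2(\nu)$ that has polynomial growth and is orthogonal to all polynomials of degree at most $k$. Define
$$I_0=\int h^2d\nu,\qquad I(s)=\int h_s^2\,d\nu_s,\qquad\mathcal E(s)=\int\|\nabla h_s\|^2d\nu_s .$$
Then $I(s)\le I_0$ and $I'=-\mathcal E$. Also $I(s)>0$, because Gaussian convolution is injective.

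We begin with an estimate that is useful only for large $s$. It iterates the Poincaré inequality, as in higher order concentration [5].

**Lemma 4.1** $I(s)\le(k+1)!\,s^{-k-1}I_0$.

*Proof.* Let $u(x)=\mathrm E\,h_s(x+\sqrt sZ)$, so that $I(s)=\int hu\,d\nu$. There is a polynomial $Q$ of degree at most $k$ with $\int\mathrm D^j(u-Q)\,d\nu=0$ for $j\in[0,k]$: choose its homogeneous parts from the highest degree down. Applying (3.1) to the entries of $u-Q,\dots,\mathrm D^k(u-Q)$ in turn gives
$$\int(u-Q)^2d\nu\le\int\|\mathrm D^{k+1}u\|_F^2\,d\nu .$$
Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
$$\|\mathrm D^ju(x)\|_F^2\le j!\,s^{-j}\,\mathrm E\,h_s(x+\sqrt sZ)^2 .$$
Since $h$ is orthogonal to $Q$,
$$I(s)^2=\Big(\int h(u-Q)\,d\nu\Big)^2\le I_0\,(k+1)!\,s^{-k-1}I(s).\qquad\square$$

A monotonicity argument removes the factorial and carries the exponent to small $s$.

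**Lemma 4.2** $I(s)\le(1+s)^{-k-1}I_0$.

*Proof.* We have $\mathcal E=-\int h_sL_sh_s\,d\nu_s$, so $\int(L_sh_s)^2d\nu_s\ge\mathcal E^2/I$. Lemma 3.1(ii) and (3.3) imply that
$$\mathcal E'\le-\frac{\mathcal E^2}{I}-\frac{\mathcal E}{1+s}.$$
Let $U(s)=(1+s)\mathcal E(s)/I(s)$. Then
$$U'=\frac{\mathcal E}{I}+(1+s)\Big(\frac{\mathcal E'}I+\frac{\mathcal E^2}{I^2}\Big)\le0,\qquad(\log I)'=-\frac{U}{1+s}.$$
Suppose that $U(s_1)=\beta<k+1$ for some $s_1>0$. Then $I(s)\ge I(s_1)\big((1+s_1)/(1+s)\big)^\beta$ for all $s\ge s_1$, which contradicts Lemma 4.1 as $s\to\infty$. Therefore $U\ge k+1$ everywhere. Integrating $(\log I)'$ proves the lemma. □

*Proof of Theorem 1.4.* Let $Q$ be the orthogonal projection of $g$ onto the polynomials of degree at most $k$, and let $h=g-Q$. We may assume that $h\ne0$.

Apply (3.1) to the conditional law of $X$. This gives $\mathrm E(g(X)-g_s(Y_s))^2\to0$ as $s\to0$. Together with (3.3), it also gives
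$$\int\|\nabla g_s\|^2d\nu_s\le\frac1{(1+s)^2}\int\|\nabla g\|^2d\nu .$$
The quantity $\int g_sh_s\,d\nu_s=\mathrm E[g_s(Y_s)h(X)]$ tends to $\int gh\,d\nu=I_0$ as $s\to0$. It tends to zero as $s\to\infty$ by Lemma 4.2. So Lemma 3.1(i) yields
$$I_0=\int_0^\infty\!\!\int\nabla g_s\cdot\nabla h_s\,d\nu_s\,ds\le\Big(\int\|\nabla g\|^2d\nu\Big)^{1/2}\int_0^\infty\frac{\sqrt{\mathcal E(s)}}{1+s}\,ds.\tag{4.1}$$
Put $\beta=(k+1)/2$. Integration by parts and Lemma 4.2 give
$$\int_0^\infty\mathcal E(s)(1+s)^\beta ds\le I_0+\beta\int_0^\infty I(s)(1+s)^{\beta-1}ds\le2I_0 .$$
Since $\int_0^\infty(1+s)^{-2-\beta}ds=2/(k+3)$, the Cauchy–Schwarz inequality bounds the last integral in (4.1) by $\sqrt{4I_0/(k+3)}$. Dividing by $\sqrt{I_0}$ and squaring finishes the proof. □

## 5 Gaussian parametrization

### 5.1 Proof of Theorem 1.5

Fix $S>1$. Let $\Phi_s$ be the flow of $\dot y=\frac12\nabla V_s(y)$ from time $1/S$ to time $s$. By (3.3), the vector field is Lipschitz on this time interval. The heat equation for $\nu_s$ is the continuity equation of this field, so $\Phi_s$ carries $\nu_{1/S}$ to $\nu_s$.

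Along a trajectory, let $\mathsf J=(\mathrm D\Phi_s)^{-1}$ and $\mathsf W=\mathsf J^t\mathsf J$. Then $\mathsf J'=-\frac12\mathsf J\nabla^2V_s$. Since $\nabla^2V_s\succeq0$, the matrix $\mathsf J\mathsf J^t$ is nonincreasing, and so $\|\mathsf W\|\le1$. For $j=1,2$, equation (3.2) gives
$$(\operatorname{tr}\mathsf W^j)'=-\frac js\operatorname{tr}\big(\mathsf W^j(\mathsf I-\mathsf C_s)\big).$$
It follows that
$$\begin{aligned}\frac d{ds}\Big(s\operatorname{tr}\mathsf W+\frac s2\operatorname{tr}\mathsf W^2\Big)&=\operatorname{tr}(\mathsf W\mathsf C_s)+\operatorname{tr}(\mathsf W^2\mathsf C_s)-\tfrac12\|\mathsf W\|_F^2\\&\le2\|\mathsf W\|_F\|\mathsf C_s\|_F-\tfrac12\|\mathsf W\|_F^2\\&\le2\|\mathsf C_s\|_F^2 .\end{aligned}\tag{5.1}$$
If $h$ is the centered $i$th coordinate, then $\nabla h_s$ is the $i$th column of $\mathsf C_s$. Applying Lemma 3.1(i) with $g=h$ and summing over $i$, we get
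$$\int_0^\infty\!\!\int\|\mathsf C_s\|_F^2\,d\nu_s\,ds\le\operatorname{tr}\operatorname{Cov}(\nu).\tag{5.2}$$

Let $q_S$ be the density of $Z+X/\sqrt S$, and let $T_S(z)=\Phi_S^{-1}(\sqrt Sz)$. This map carries $q_S$ to $\nu_{1/S}$, and $\|\mathrm DT_S\|_F^2$ is the value of $s\operatorname{tr}\mathsf W$ at $s=S$. Integrate (5.1) from $1/S$, where $\mathsf W=\mathsf I$, and average over trajectories. By (5.2),
$$\int\|\mathrm DT_S\|_F^2\,q_S\,dz\le\frac{3d}{2S}+2\operatorname{tr}\operatorname{Cov}(\nu).$$

As $S\to\infty$, the density $q_S$ tends to the Gaussian density uniformly and in $L^1$, and $\int\|T_S\|^2q_S$ stays bounded. The maps $T_S$ are therefore bounded in $H^1$ of every ball. By Rellich's theorem, a subsequence converges to a map $T$ almost everywhere, and weakly in $H^1$ of every ball. Testing against bounded continuous functions shows that $T$ carries $\gamma$ to $\nu$. Weak lower semicontinuity gives the energy bound. □

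### 5.2 A finite list of gradient fields

Let $\mathcal F$ be the set of functions $F$ that arise from centered $R$-smooth bodies.

**Lemma 5.1** *For $k\ge1$, there is a subset $\mathcal N\subseteq\mathcal F$ with $\log|\mathcal N|=O(dk_0\log(2k))$ such that every $F\in\mathcal F$ has some $F^*\in\mathcal N$ with*
$$\int\|\nabla F-\nabla F^*\|^2d\nu_F=O(1/k).$$

*Proof.* We have $\int\|y\|^2d\nu_F\le4R^2$. Choose a map $T_F$ for $\nu_F$ by Theorem 1.5, and define
$$\Psi_F=(T_F,\ \nabla F\circ T_F):\mathbb R^d\to\mathbb R^{2d}.$$
By Lemma 2.2(i), $\Psi_F$ has norm $O(1)$ in $H^1(\gamma)$. Its Hermite component of degree $j$ contributes $j$ times its squared norm to $\int\|\mathrm D\Psi_F\|_F^2d\gamma$. So $\Psi_F$ is within $O(k^{-1/2})$ in $L^2(\gamma)$ of its truncation at degree $k$.

These truncations lie in a ball of radius $O(1)$ in a Euclidean space of dimension $2dk_0$. Partition that ball into $O(\sqrt k)^{2dk_0}$ cells of diameter $k^{-1/2}$. Form $\mathcal N$ by choosing one member of $\mathcal F$ for each occupied cell.

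If $F$ and $F^*$ share a cell, then $\int\|\Psi_F-\Psi_{F^*}\|^2d\gamma=O(1/k)$. Since $\nabla F^*$ is $O(1)$-Lipschitz, we have the pointwise bound
$$\|\nabla F(T_F)-\nabla F^*(T_F)\|\le\|\nabla F(T_F)-\nabla F^*(T_{F^*})\|+O(\|T_F-T_{F^*}\|).$$
Squaring and integrating against $\gamma$ proves the lemma. □

## 6 Proofs of Theorems 1.1 and 1.2

If $k=0$, then $\log d/\log n$ is bounded below and (1.1) is trivial. Assume that $k\ge1$. Then
$$d\le k_0\le n^{1/4},\qquad d^{-1/2}\le1/k=O(\log d/\log n).$$

Consider one half of the sample, of size $n'$, and condition on the other half. By Lemma 2.1, $K$ is centered except with probability $O(1/n)$. That exception is negligible because angles are bounded, so we assume that $K$ is centered. Sums below run over the chosen half.

The vector $\nabla F(a_p)$ is normal to $\mathcal M$ and has length at least $1/(2R)$. An estimated normal $v_p$ therefore gives $\theta_p=O(\|v_p-\nabla F(a_p)\|)$. By Lemma 3.2, it suffices to prove that
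$$\mathrm E\sum_p\|v_p-G(y_p)\|^2=O(n/k).\tag{6.1}$$

*Proof of Theorem 1.1.* Let $\mathsf G$ have rows $G(y_p)^t$, and let $\mathsf P=\mathsf Y\mathsf Y^\dagger$. This is an orthogonal projection of rank at most $k_0$. Given the points $y_p$, the rows of $\mathsf B-\mathsf G$ are independent with mean zero. Hence
$$\mathrm E\|\widehat{\mathsf G}-\mathsf G\|_F^2=\mathrm E\|(\mathsf I-\mathsf P)\mathsf G\|_F^2+\mathrm E\sum_p\mathsf P_{pp}\|b_p-G(y_p)\|^2 .$$
We have $\sum_p\mathsf P_{pp}^2\le k_0$ and $\mathrm E\|b_p-G(y_p)\|^4=O(d)$. By the Cauchy–Schwarz inequality, the second term is $O(\sqrt{k_0nd})=O(n^{3/4})=O(n/k)$.

For the first term, take $\nu=\nu_F$ and $s=d^{-3/2}$. By Lemma 2.2(ii) and (3.3), $\nu_s$ is $\Omega(d)$-log-concave. Apply Theorem 1.4 to each coordinate of $\nabla F$. Since $\|\nabla^2F\|_F^2=O(d)$ almost everywhere, we obtain a polynomial map $Q$ of degree at most $k$ with
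$$\int\|\nabla F-Q\|^2d\nu_s=O(1/k).$$
The law of $y_p$ has bounded density with respect to $\nu_s$. Lemma 3.2 therefore gives $\mathrm E\|G(y_p)-Q(y_p)\|^2=O(1/k)$. The matrix with rows $Q(y_p)^t$ has its columns in the range of $\mathsf P$, so the first term is also $O(n/k)$. This proves (6.1). □

*Proof of Theorem 1.2.* Replace step 3 by the following rule. Choose $\widehat F\in\mathcal N$ to minimize $\sum_p\|b_p-\nabla\widehat F(y_p)\|^2$, and set $v_p=\nabla\widehat F(y_p)$. Let $F^*$ be as in Lemma 5.1. Comparing the objective values of $\widehat F$ and $F^*$ gives
$$\sum_p\|v_p-G(y_p)\|^2\le\sum_p\|\nabla F^*(y_p)-G(y_p)\|^2+4\max_{F'\in\mathcal N}\Big|\sum_p(b_p-G(y_p))\cdot\nabla F'(y_p)\Big|.$$
The first sum on the right has expectation $O(n/k)$. This follows from Lemmas 5.1, 2.2 and 3.2, together with $\mathrm E\|y_p-t_pa_p\|^2=d^{-1/2}$.

For fixed $F'$, the terms in the last sum are independent with mean zero. The lengths of their two factors have sub-Gaussian norms $O(d^{1/4})$ and $O(1)$, so each term has subexponential norm $O(d^{1/4})$. Also $\log|\mathcal N|=O(\sqrt n\log n)$. By Bernstein's inequality [22] and a union bound, the maximum has expectation
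$$O\big(d^{1/4}n^{3/4}\sqrt{\log n}\big)=O\big(n^{13/16}\sqrt{\log n}\big)=O(n/k).$$
This proves (6.1). □

## 7 Proof of Theorem 1.3

### 7.1 A random pinched body

We perturb the unit sphere by a random polynomial whose degree is too high to be learned. The perturbed surface may be too curved in a few places, so we replace it by a pinched surface that agrees with it in most directions. All hidden constants in this section are absolute, and $d$ is sufficiently large.

Let $\ell$ be the smallest even integer that is at least $25\log n/\log d$. Then $\ell\le d$. Let $g$ be a centered Gaussian homogeneous polynomial with covariance $\mathrm E[g(x)g(y)]=(x\cdot y)^\ell$. On the unit sphere, define
$$w=\frac{\eta\,g}{C\ell\sqrt d},$$
where $\eta$ is a small constant and $C$ is a large one. In this section, $\nabla$ denotes the gradient on the sphere. Call a unit vector $x$ *good* if $|w(x)|\le\eta$, $\|\nabla w(x)\|\le\eta$, and
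$$|w(y)-w(x)-\nabla w(x)\cdot y|\le\eta\|y-x\|^2\quad\text{for every unit vector }y.$$
Since $\ell$ is even, the set of good vectors is symmetric about the origin.

**Lemma 7.1** *If $C$ is large enough, each fixed unit vector is good with probability at least $1-e^{-3d}$.*

*Proof.* Fix $x$, and write a unit vector as $y=\xi x+v$ with $v\perp x$. Expanding the covariance gives
$$g(y)=\sum_{j=0}^\ell\binom\ell j^{1/2}\xi^{\ell-j}g_j(v),$$
where $g_j$ is a Gaussian homogeneous polynomial with covariance $(v\cdot v')^j$. Here $g_0=g(x)$ and $\sqrt\ell\,g_1(v)=\nabla g(x)\cdot y$.

On unit vectors, $g_j$ has variance 1 and $\mathrm E(g_j(v)-g_j(v'))^2\le j\|v-v'\|^2$. By the Sudakov–Fernique and Borell inequalities [2], $\Pr(\sup|g_j|>\sqrt{jd}+r)\le2e^{-r^2/2}$. So with probability at least $1-e^{-3d}$, we have $\sup|g_j|\le4\sqrt{(j+1)d}$ for all $j$. Assume this event. It implies the first two conditions for $x$ to be good.

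Let $J$ be a binomial random variable with parameters $\ell$ and $\|v\|^2$, and let $\lambda=\ell\|v\|^2$ be its mean. Then $|g(y)-g(x)-\nabla g(x)\cdot y|$ is at most $O(\sqrt d)$ times
$$|1-\xi^\ell|+\sqrt\lambda\,|1-\xi^{\ell-1}|+\sum_{j\ge2}\sqrt{(j+1)\Pr(J=j)}.\tag{7.1}$$
If $\xi\ge0$, both absolute values are at most $\min(1,\lambda)$. If $\xi<0$, then $\|y-x\|^2\ge2$. In either case, the first two terms are $O(\ell\|y-x\|^2)$.

Since $\sum_j(1+(j-\lambda)^2)^{-1}=O(1)$, the Cauchy–Schwarz inequality bounds the square of the last sum by a constant times
$$\mathrm E\big[(J+1)(1+(J-\lambda)^2)\,\mathbf 1_{J\ge2}\big]=O(\lambda^2).$$
For $\lambda\le1$, this estimate follows from the second and third factorial moments of $J$. For $\lambda\ge1$, it follows because $\mathrm E(J+1)^2$ and $\mathrm E(J-\lambda)^4$ are both $O(\lambda^2)$. Hence (7.1) is $O(\ell\|y-x\|^2)$, which gives the third condition. □

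For a good vector $x$, define
$$r(x)=1+w(x),\qquad P_x=r(x)x,\qquad N_x=\frac{r(x)x-\nabla w(x)}{\|r(x)x-\nabla w(x)\|}.$$

**Lemma 7.2** *If $\eta$ is small enough, then for every $g$ there is a body $K_g=-K_g$ such that $\frac32K_g$ is 2-pinched and $B(0,\frac23)\subseteq K_g\subseteq B(0,\frac43)$. For every good $x$, the point $P_x$ lies on $\partial K_g$ and has normal $N_x$.*

*Proof.* If no vector is good, take the unit ball. Otherwise $|w|=O(\eta)$ everywhere. Let $S$ be the star-shaped body with radial function $r=1+w$.

Take a good $x$ and a point $q=r(y)y$ of $\partial S$. Put $\delta=\|y-x\|$ and $\beta=\nabla w(x)\cdot y$, and write $r(y)=r(x)+\beta+e$. Then $|\beta|\le\eta\delta$ and $|e|\le\eta\delta^2$. Direct expansion gives
$$\begin{aligned}(r(x)x-\nabla w(x))\cdot(P_x-q)&=\tfrac12r(x)r(y)\delta^2-r(x)e+(\beta+e)\beta,\\\|P_x-q\|^2&=r(x)r(y)\delta^2+(\beta+e)^2 .\end{aligned}$$
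Therefore $N_x\cdot(P_x-q)=(\frac12+O(\eta))\|P_x-q\|^2$. For small $\eta$, it follows that $\partial S$ lies in $B(P_x-\frac43N_x,\frac43)$ and avoids the interior of $B(P_x-\frac23N_x,\frac23)$. The smaller ball has the origin in its interior, so
$$B(P_x-\tfrac23N_x,\tfrac23)\subseteq S\subseteq B(P_x-\tfrac43N_x,\tfrac43).\tag{7.2}$$
Define
$$K_0=\bigcap_{x\text{ good}}B(P_x-\tfrac43N_x,\tfrac23),\qquad K_g=K_0+B(0,\tfrac23).$$
Every smaller ball in (7.2) lies in every larger ball, so $K_0$ contains the centers of all the smaller balls. Thus (7.2) also holds with $K_g$ in place of $S$. This proves the claim about $P_x$ and $N_x$.

An intersection of balls of radius $\frac23$ lies in $B(z-\frac23u,\frac23)$ whenever $u$ is an outer unit normal at its boundary point $z$ [23]. It follows that $\frac32K_g$ is 2-pinched. Finally, $K_0$ is nonempty and symmetric, so $0\in K_0\subseteq B(0,\frac23)$. □

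### 7.2 Analysis

Draw $g$, and then draw a uniform sample from $\partial K_g$. Scaling by $\frac32$ does not change angles. Let $x_1,\dots,x_n$ be the directions of the sample points.

At a boundary point $q$, the area element is $\|q\|^d/(q\cdot N(q))$ times that of the unit sphere. Given $g$, each $x_p$ therefore has density at most $2^{d+1}$ with respect to the uniform distribution. By Lemma 7.1, all the $x_p$ are good except with probability $n2^{d+1}e^{-3d}=o(1)$.

Apply Lemma 2.2 to $\frac32K_g$. The measure $\nu_F$ is symmetric and $\Omega(d)$-log-concave, and it gives mass $e^{-\Omega(d)}$ to $B(0,\frac12)$. By (3.1), $\Pr(|u\cdot x_p|>d^{-1/5}\mid g)\le e^{-\Omega(d^{3/5})}$ for every unit vector $u$. As $n\le e^{\sqrt d}$, it holds with probability $1-o(1)$ that
$$|x_p\cdot x_q|\le d^{-1/5}\quad\text{for all }p\ne q.\tag{7.3}$$

Fix an estimator, and condition on its random choices. Let $A$ be the event that all the $x_p$ are good, (7.3) holds, and on input $P_{x_1},\dots,P_{x_n}$ at least half of the estimated normal lines are within angle $\theta$ of the corresponding $N_{x_p}$. Let $\Pr_0$ denote the model in which the $x_p$ are independent uniform directions, independent of $g$. Then
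$$\Pr(A)\le2^{(d+1)n}\,{\Pr}_0(A).\tag{7.4}$$

Work under $\Pr_0$, and fix directions that satisfy (7.3). For each $p$, take $g(x_p)$ and the $d-1$ coordinates of $\nabla g(x_p)/\sqrt\ell$ in an orthonormal basis of $x_p^\perp$. These $d$ Gaussian variables have identity covariance. Differentiating $(x\cdot y)^\ell$ shows that covariances between different points have absolute value at most $\ell\,d^{-(\ell-2)/5}$. Our choice of $\ell$ gives $nd\ell\,d^{-(\ell-2)/5}\le1/2$. By the Gershgorin Circle Theorem, the covariance matrix of all $nd$ variables is at least $\mathsf I/2$.

We can therefore write these variables as a sum of two independent Gaussian vectors, one of which has covariance $\mathsf I/2$. Condition on everything except the gradient coordinates of that vector. The input and output of the estimator are now fixed. The vectors $\nabla w(x_p)$ remain independent Gaussians, each with covariance $\Theta(1/(\ell d))\,\mathsf I_{d-1}$.

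If $x_p$ is good and the error there is at most $\theta$, then $\nabla w(x_p)$ lies in a fixed ball of radius $O(\theta)$. This ball has volume $O(\theta/\sqrt d)^{d-1}$, so its conditional probability is $O(\theta\sqrt\ell)^{d-1}$. Choose $\theta=c'/\sqrt\ell$ with $c'$ so small that this probability is at most $2^{-5d}$. A union bound over subsets of the sample and (7.4) give
$$\Pr(A)\le2^{(d+1)n}\cdot2^n\cdot2^{-5dn/2}=o(1).$$

Thus, with probability $1-o(1)$, the error exceeds $\theta$ at half of the sample points or more. For some fixed $g$, the same holds with probability at least $1/2$. Since $\ell=O(\log n/\log d)$, the body $\frac32K_g$ proves Theorem 1.3. □

## 8 Conclusion

For convex hypersurfaces with a bounded ratio of diameter to reach, the optimal root mean square angular error is $\Theta(\sqrt{\log d/\log n})$ when $d$ is large and $d\le n\le e^{\sqrt d}$. For pinched hypersurfaces, least squares attains this error in polynomial time.

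Our guarantee is an average over the sample points, and we do not bound the largest error. We assume noiseless points and have not tested the algorithm experimentally.

It remains open whether Theorem 1.2 can be achieved in polynomial time. Theorem 1.4 does not extend to all log-concave measures, since no bound of that form with a vanishing factor holds for the two-sided exponential distribution [4]. It would also be interesting to find a condition in higher codimension that can replace convexity in the efficient algorithm.

## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47 (2019), 177–204.

[2] R.J. Adler and J.E. Taylor. *Random Fields and Geometry*, Springer, 2007.

[3] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[4] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

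[5] S.G. Bobkov, F. Götze, and H. Sambale. Higher order concentration of measure. *Communications in Contemporary Mathematics*, 21 (2019).

[6] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete and Computational Geometry*, 51 (2014), 221–267.

[7] J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

[8] S.-W. Cheng and M.-K. Chiu. Tangent estimation from point samples. *Discrete and Computational Geometry*, 56 (2016), 505–557.

[9] S.-W. Cheng, T.K. Dey, and E.A. Ramos. Manifold reconstruction from point samples. *Proceedings of the 16th ACM–SIAM Symposium on Discrete Algorithms*, 2005, 1018–1027.

[10] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214 (2004), 410–427.

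[11] C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *Journal of the American Mathematical Society*, 29 (2016), 983–1049.

[12] N. Goyal and L. Rademacher. Learning convex bodies is hard. *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[13] Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354 (2012), 827–862.

[14] B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. Preprint, 2025.

[15] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, 32 (2023).

[16] A.R. Klivans, R. O'Donnell, and R.A. Servedio. Learning geometric concepts via Gaussian surface area. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008, 541–550.

[17] A.V. Little, M. Maggioni, and L. Rosasco. Multiscale geometric methods for data sets I: multiscale SVD, noise and curvature. *Applied and Computational Harmonic Analysis*, 43 (2017), 504–567.

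[18] D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probability Theory and Related Fields*, 190 (2024).

[19] C.-C. Poon. Unique continuation for parabolic equations. *Communications in Partial Differential Equations*, 21 (1996), 521–539.

[20] J. Stanczuk, G. Batzolis, T. Deveney, and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *Proceedings of the 41st International Conference on Machine Learning*, 2024.

[21] H. Tyagi, E. Vural, and P. Frossard. Tangent space estimation for smooth embeddings of Riemannian manifolds. *Information and Inference*, 2 (2013), 69–114.

[22] R. Vershynin. *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] J.-P. Vial. Strong convexity of sets and functions. *Journal of Mathematical Economics*, 9 (1982), 187–205.

[24] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23 (2011), 1661–1674.
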